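\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\def\defas{\mathrel{:=}}
\def\norm#1{\|#1\|}
\def\B{\mathbf{B}}
\def\R{\mathcal{R}}
\def\one{\mathbf{1}}
\def\e{\mathrm{e}}
\def\dd{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Under-Approximating Reachable Sets of Non-Oscillatory Single-Input
Linear Systems by Linear Input Laws and Order-One Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable under-approximation methods certify that a state is reachable by generating its input linearly. We ask how much of a reachable set such certificates can capture when the set is almost degenerate and the representation must be small. We consider $n$-dimensional linear systems with one bounded input and zero initial state that are non-oscillatory: their switching functions change sign at most $n-1$ times. Every controllable single-input time-invariant system with real eigenvalues has this property on every time horizon. For this class, we prove that a single linear input law reaches every state with at most $1+3\log(n+1)$ times the least possible input amplitude. The order $\log n$ is optimal. We also prove that there exists a linearly certified zonotope with only $n$ generators that under-approximates the reachable set within a factor $O(\log^4 n\,\log\log n)$. Both factors are independent of the system matrices, the horizon, and the conditioning of the reachable set. In contrast, there is an oscillatory single-input system for which linear laws lose a factor of order $\sqrt n$, and for which linearly certified zonotopes need exponentially many generators to achieve a constant factor. The proofs rest on two structural results for matrices with nonnegative maximal minors. They also show that every $n$-dimensional Chebyshev space has projection constant $O(\log n)$.
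\end{abstract}

\section{Introduction}
An under-approximation of a reachable set is useful in synthesis and falsification because each of its points comes with an admissible input. In high dimensions, this is of practical value only if the set has a small description and the input is easy to recover.

Set-propagation methods represent under-approximations by zonotopes whose generators correspond to time steps \cite{GLM06}. Serry and Liu \cite{SerryLiu} made this approach sound in the presence of truncation errors, by deflating each zonotope according to the Moore--Penrose inverse of its generator matrix. They observed two limitations. First, that inverse gives poor estimates for almost degenerate sets, a case they left for future work. Second, their under-approximations lose accuracy at each step once the order of the zonotopes is capped. The method in \cite{Wetzlinger} extracts under-approximations from over-approximations by a Minkowski difference. Its error bound is absolute, so it is uninformative in directions where the reachable set is thinner than the tolerance.

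Inner order reduction is commonly performed by summing generators \cite{YangOzay,Raghuraman}, or by scaling a template until a linear containment condition holds \cite{SadraddiniTedrake,Kousik}. Exact containment is avoided because it is co-NP-complete \cite{Kulmburg}. These techniques have a feature in common with \cite{GLM06,SerryLiu}: the input that reaches a point is a \emph{linear} function of the weights of the generators. Hence, the two limitations above lead to the same question. How much is necessarily lost by linearity, whatever the conditioning of the reachable set?

For general systems, the answer is a power of the dimension $n$. The theorem of Kadec and Snobar \cite{KadecSnobar} provides a linear input law that loses a factor $\sqrt n$. For a chain of integrators, whose reachable set is described in \cite{HaddadHalder}, classical results on polynomial projections give the order $\log n$ \cite{Cheney}, but they depend on explicit trigonometric formulas. We know of no earlier subpolynomial bound that holds uniformly over single-input systems with real eigenvalues.

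In this work, we show that the logarithmic behavior requires only non-oscillation. For every non-oscillatory single-input system, a suitably \emph{weighted} Moore--Penrose inverse loses a factor of at most $1+3\log(n+1)$ (Theorem \ref{thm:Law}). Furthermore, reduction to order one is possible with a polylogarithmic loss (Theorem \ref{thm:OrderOne}), and at any prescribed relative accuracy a generator matrix can be stored with polylogarithmically many numbers per time step, in addition to one $n\times n$ matrix (Corollary \ref{cor:Memory}). Theorem \ref{thm:Integrator} shows that the first bound has the optimal order, and Theorem \ref{thm:Oscillators} shows that the two theorems fail without non-oscillation. The order-one result is an existence statement, and we do not claim that its exponent is optimal.

The main new ingredients are Lemmas \ref{lem:Modulus} and \ref{lem:Hierarchy}. For a matrix with nonnegative maximal minors, they state that the entrywise modulus of the projector onto its row space has logarithmic norm, and that the matrix is close to a hierarchical matrix \cite{Hackbusch} after a change of basis. Low-rank approximations of the latter kind are known for Cauchy matrices and other matrices with displacement structure \cite{BeckermannTownsend}; no such structure is assumed here.

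Several ideas are borrowed. The sign change in Lemma \ref{lem:Decay} is the one that relates free fermions to impenetrable bosons \cite{Lenard}. The modulus of a projector appears in the study of maximal projection constants \cite{ChalmersLewicki}, and our weights are a change of density in the spirit of \cite{Lewis}. Lemma \ref{lem:Cheap} resembles separator arguments for graphs drawn in a disk with few crossings \cite{Chaplick}. We also use maximal-volume submatrices \cite{Goreinov} and a multilevel basis similar to that in \cite{Alpert}. The lower bounds in Section \ref{sec:Examples} apply classical arguments.

\section{Preliminaries}
We write $[i;j]$, $[i;j[$, and $]i;j[$ for closed, half-open, and open intervals of integers. A \emph{cyclic interval} of $[1;N]$ is an interval or the complement of an interval. The indicator vector of $X$ is $\one_X$. Logarithms are natural, and $c$, $C$, and the constants in $O(\cdot)$ are positive absolute constants. The Euclidean and maximum norms, and the matrix norms they induce, are denoted by $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$, and $\norm{\cdot}_1$ is the norm of $L^1$. The entrywise modulus of a matrix $M$ is $|M|$, and inequalities between vectors or matrices are entrywise. Let $\B_p\defas[-1,1]^p$. For $H\in\mathbb{R}^{n\times p}$, the zonotope $H\B_p$ has $p$ generators and order $p/n$.

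Let $G\in\mathbb{R}^{n\times N}$ have full row rank. The submatrix formed by the columns in $S$ is $G_S$. The Moore--Penrose inverse of $G$ is $G^\dagger$, and $P_G\defas G^\dagger G$ is the orthogonal projector onto the row space of $G$.

\begin{definition}
The class $\mathbb{T}_{n,N}$ consists of the matrices $G\in\mathbb{R}^{n\times N}$ of rank $n$ whose nonzero $n\times n$ minors all have the same sign, possibly after some columns are multiplied by $-1$.
\end{definition}

This class is invariant under multiplication by invertible matrices from the left and by invertible diagonal matrices from the right. We use the following criterion of Gantmacher and Krein (see \cite[Theorem~1.1]{Karp}).

\begin{lemma}\label{lem:GK}
Let $G\in\mathbb{R}^{n\times N}$ have rank $n$. If every vector $y^\intercal G$ has at most $n-1$ sign changes, zero entries being ignored, then $G\in\mathbb{T}_{n,N}$.
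\end{lemma}

The next lemma turns a Euclidean bound that holds for all weights into a bound on weighted row sums for one weight. Its proof is in the Appendix.

\begin{lemma}\label{lem:Weights}
For each vector $a\in\mathbb{R}^N$ with $a>0$, let $M(a)\geq0$ be an $N\times N$ matrix that depends continuously on $a$ and satisfies $\norm{M(a)}_2\leq\beta$. Then, for every $\eta>0$, there exists $a>0$ such that $M(a)a\leq(\beta+\eta)a$.
\end{lemma}

\section{System Description and Problem Formulation}
Consider the system
\begin{equation}\label{eq:System}
\dot x(t)=A(t)x(t)+b(t)u(t),\qquad x(0)=0,\qquad |u(t)|\leq1,
\end{equation}
on $[0,T]$, where $x(t)\in\mathbb{R}^n$, the input $u$ is scalar and measurable, and $A$ and $b$ are continuous. Let $\Phi$ be the transition matrix and set $\gamma(t)\defas\Phi(T,t)b(t)$. The reachable set at time $T$ and its support function are
\[
\R\defas\Big\{\int_0^T\gamma(t)u(t)\dd t\ \Big|\ |u|\leq1\Big\},\qquad
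\max_{x\in\R}y^\intercal x=\norm{y^\intercal\gamma}_1 .
\]
We call system \eqref{eq:System} \emph{non-oscillatory} if:
\begin{enumerate}
\item the vectors $\gamma(t)$, $t\in[0,T]$, span $\mathbb{R}^n$; and
\item every switching function $y^\intercal\gamma$ changes sign at most $n-1$ times on $[0,T]$.
\end{enumerate}
The first condition is not quantitative, so $\R$ may be arbitrarily close to a degenerate set.

\begin{remark}[Systems covered]
A controllable time-invariant system is non-oscillatory for every $T$ if $A$ has real eigenvalues. More generally, it is non-oscillatory if $T|\mathrm{Im}\,\lambda|<\pi$ for every eigenvalue $\lambda$ (see \cite{Coppel}). An uncontrollable time-invariant system with such eigenvalues is covered after restriction to its controllable subspace. A time-varying system is non-oscillatory if $A(t)$ is tridiagonal with positive sub- and superdiagonal entries and $b=(1,0,\dots,0)^\intercal$ \cite{Schwarz}. This includes finite-difference models of one-dimensional diffusion controlled from one end.
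\end{remark}

\begin{definition}\label{def:Linear}
A \emph{linear input law with peak $\rho$} is a bounded measurable function $\ell\colon[0,T]\to\mathbb{R}^{1\times n}$ such that
\[
\int_0^T\gamma(t)\ell(t)\dd t=\id\qquad\text{and}\qquad |\ell(t)x|\leq\rho\quad\text{for all }x\in\R,\ t\in[0,T].
\]
A zonotope $H\B_p$ is \emph{linearly certified} if $H=\int_0^T\gamma(t)v(t)\dd t$ for a measurable $v\colon[0,T]\to\mathbb{R}^{1\times p}$ with $\sum_j|v_j(t)|\leq1$ for all $t$.
\end{definition}

Under a law with peak $\rho$, the input $\ell(\cdot)x$ steers the origin to $x$, and its amplitude is at most $\rho$ times that of any other input that does so. In particular, it is admissible for all $x\in\rho^{-1}\R$. A linearly certified zonotope is contained in $\R$, because $v(\cdot)\xi$ is admissible and reaches $H\xi$ for every $\xi\in\B_p$. If, in addition, $p=n$ and $\R\subseteq\rho H\B_n$ with $\R$ full dimensional, then $vH^{-1}$ is a law with peak $\rho$.

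Linear certification is preserved when $H$ is replaced by $H\Gamma$ with $\norm{\Gamma}_\infty\leq1$. Deleting generators, summing them with signs, and passing the containment test of \cite{SadraddiniTedrake} are all of this form. Our aim is to bound the smallest peak, and the smallest factor attainable at order one, in terms of $n$ alone. The following lemma, proved in the Appendix, reduces both problems to matrices.

\begin{lemma}\label{lem:Grid}
Let system \eqref{eq:System} be non-oscillatory. For a grid $0=t_0<\dots<t_N=T$, let $G$ have the columns $\int_{t_{i-1}}^{t_i}\gamma(t)\dd t$, $i\in[1;N]$. Then $G\B_N$ is linearly certified, and $G\in\mathbb{T}_{n,N}$ whenever $\rank(G)=n$. For every $N>n^2$, there is a grid for which $(1-n^2/N)\R\subseteq G\B_N$.
\end{lemma}

\section{Linear input laws}
We first show that a large entry of $P_G$ forces weak coupling between the indices it encloses and all other indices. We then deduce a bound on $|P_G|$, and finally choose the weights.

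\subsection{Decay of the entries of the projector}
Let $G\in\mathbb{T}_{n,N}$ and $P=P_G$. For $X\subseteq[1;N]$, define the \emph{cut weight}
\[
\chi(X)\defas\sum_{i\in X,\ j\notin X}P_{ij}^2=\sum_{i\in X}P_{ii}-\sum_{i,j\in X}P_{ij}^2 ,
\]
where the equality follows from $P^2=P$. A set and its complement have the same cut weight.

\begin{lemma}\label{lem:Decay}
Let $G\in\mathbb{T}_{n,N}$, $i<j$, and $]i;j[\ \subseteq X\subseteq[i;j]$. Then
\[
|P_{ij}|\leq\sqrt{P_{ii}P_{jj}}\ \e^{1/2-2\chi(X)}.
\]
\end{lemma}
\begin{proof}
Changing the signs of columns does not affect $|P|$, so assume that the nonzero maximal minors of $G$ have the same sign. The same then holds for $Q\defas(GG^\intercal)^{-1/2}G$, which satisfies $QQ^\intercal=\id$ and $Q^\intercal Q=P$. Let $q_1,\dots,q_N$ be the columns of $Q$. For a diagonal matrix $D$, expand $\det(QDQ^\intercal+z\,q_jq_i^\intercal)$ by the Cauchy--Binet formula. Comparing the coefficients of $z$ gives
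\begin{equation}\label{eq:Adj}
q_i^\intercal\adj(QDQ^\intercal)\,q_j=\sum_{|S|=n-1}\det[q_i,Q_S]\,\det[q_j,Q_S]\prod_{s\in S}D_{ss}.
\end{equation}
Only sets $S$ that avoid $i$ and $j$ contribute. Sorting the columns shows that the product of the two determinants is zero or has the sign $(-1)^{|S\cap X|}$.

For $D=\id$, the left side of \eqref{eq:Adj} is $P_{ij}$. For $D=\id-2\diag(\one_X)$, each term on the right is the modulus of the corresponding term for $D=\id$. Hence,
\[
|P_{ij}|\leq q_i^\intercal\adj(\id-2Q_XQ_X^\intercal)\,q_j
\leq\sqrt{P_{ii}P_{jj}}\ \norm{\adj(\id-2Q_XQ_X^\intercal)}_2 .
\]
Let $p_1,\dots,p_n\in[0,1]$ be the eigenvalues of $Q_XQ_X^\intercal$, so that $\chi(X)=\sum_lp_l(1-p_l)$. The norm of the adjugate is a product of all but one of the numbers
\[
|1-2p_l|=\sqrt{1-4p_l(1-p_l)}\leq\e^{-2p_l(1-p_l)}.
\]
The omitted index contributes at most $1/4$ to $\chi(X)$, which completes the proof.
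\end{proof}

Lemma \ref{lem:Decay} has a geometric reading. Place the indices on a circle and regard each pair as a chord of weight $P_{ij}^2$. A chord whose weight is not negligible is then crossed by chords of only logarithmic total weight.

\subsection{Bounding the modulus of the projector}
Define
\[
\rho_n\defas1+\frac{3}{\sqrt2}\log(n+1).
\]

\begin{lemma}\label{lem:Modulus}
For every $G\in\mathbb{T}_{n,N}$, we have $\norm{\,|P_G|\,}_2\leq\rho_n$.
\end{lemma}
\begin{proof}
Let $P=P_G$. The Frobenius norm of $|P|$ is $\sqrt n$, which settles the case $n\leq7$. Assume $n\geq8$. Fix $a>0$ with $\norm a_2=1$ and define
\[
\nu_{ij}\defas a_ia_j|P_{ij}|\quad(i<j),\qquad E\defas\sum_{i<j}\nu_{ij}.
\]
Since $|P|$ is symmetric and nonnegative and $a^\intercal|P|a\leq1+2E$, it suffices to show that $2E\leq(3/\sqrt2)\log(n+1)$. As $(3/\sqrt2)\log9>\e^{3/2}$, we may assume $2E\geq\e^{3/2}$. For $i<j$, let
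\[
s_{ij}\defas\sum_{i'\leq i}\nu_{i'j},\qquad
w_{ij}\defas\sum_{i<j'\leq j}s_{ij'}=\sum_{i'\leq i<j'\leq j}\nu_{i'j'} ,
\]
and let $w_{ii}\defas0$. We estimate three sums.

First, exchanging the order of summation and applying Lemma \ref{lem:Decay} yields
\begin{align*}
\sum_{i<j}P_{ij}^2w_{ij}
&=\sum_{i'<j'}\nu_{i'j'}\sum_{i'\leq i<j'\leq j}P_{ij}^2
\leq\sum_{i<j}\nu_{ij}\,\chi([i;j[)\\
&\leq\frac E4+\frac12\sum_{i<j}\nu_{ij}\log\frac{a_ia_j\sqrt{P_{ii}P_{jj}}}{\nu_{ij}}
\leq\frac E4+\frac E2\log\frac n{2E}.
\end{align*}
Here, terms with $\nu_{ij}=0$ are omitted. The last step uses Jensen's inequality and the bound $\sum_{i<j}a_ia_j\sqrt{P_{ii}P_{jj}}\leq\frac12\tr P=n/2$. Since also $\sum_{i<j}P_{ij}^2\leq n/2$ and $\log(2E)\geq3/2$, we obtain
\begin{equation}\label{eq:S1}
\sum_{i<j}P_{ij}^2\Big(w_{ij}+\frac En\Big)\leq\frac{3E}4+\frac E2\log\frac n{2E}\leq\frac E2\log n .
\end{equation}

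Second, $s_{ij}=w_{ij}-w_{i,j-1}$ and $w_{ij}\leq E$. Therefore, by telescoping in $j$,
\begin{equation}\label{eq:S2}
\sum_{i<j}\frac{a_i^2s_{ij}}{w_{ij}+E/n}
\leq\sum_{i<j}a_i^2\log\frac{w_{ij}+E/n}{w_{i,j-1}+E/n}\leq\log(n+1).
\end{equation}

Third, let $r_j\defas\sum_{i<j}\nu_{ij}$. For fixed $j$, the sum $\sum_{i<j}\nu_{ij}\sqrt{s_{ij}}$ is an upper Riemann sum of the square root on $[0,r_j]$. Using this and H\"older's inequality,
\begin{equation}\label{eq:S3}
\sum_{i<j}a_i|P_{ij}|\sqrt{s_{ij}}\geq\frac23\sum_j\frac{r_j^{3/2}}{a_j}
\geq\frac23\,\frac{(\sum_jr_j)^{3/2}}{(\sum_ja_j^2)^{1/2}}=\frac23E^{3/2}.
\end{equation}

By the Cauchy--Schwarz inequality, the square of the left side of \eqref{eq:S3} is at most the product of the left sides of \eqref{eq:S1} and \eqref{eq:S2}. Thus $\frac49E^3\leq\frac12E\log^2(n+1)$, which is the required bound.
\end{proof}

\subsection{Under-approximations from weighted Moore--Penrose inverses}
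Lemma \ref{lem:Modulus} remains valid under every positive scaling of the columns of $G$. This freedom gives the first main result.

\begin{theorem}\label{thm:Law}
\leavevmode
\begin{enumerate}
\item[(a)] Let $G\in\mathbb{T}_{n,N}$ and $\eta>0$. There is a diagonal matrix $W$ with positive diagonal such that the right inverse $K\defas WG^\intercal(GWG^\intercal)^{-1}$ satisfies $\norm{KG}_\infty\leq\rho_n+\eta$.
\item[(b)] Every non-oscillatory system \eqref{eq:System} has a linear input law $\ell$ with peak $1+3\log(n+1)$ that is piecewise constant with $6n^2$ pieces. In particular,
\[
\frac{1}{1+3\log(n+1)}\,\R\ \subseteq\ \{x\in\mathbb{R}^n\mid|\ell(t)x|\leq1\text{ for all }t\}\ \subseteq\ \R,
\]
and the middle set is a polytope with at most $12n^2$ facets.
\end{enumerate}
\end{theorem}
\begin{proof}
For $a>0$, let $P(a)$ be the projector associated with $G\diag(a)^{-1}\in\mathbb{T}_{n,N}$. By Lemmas \ref{lem:Modulus} and \ref{lem:Weights}, there is $a>0$ with $|P(a)|a\leq(\rho_n+\eta)a$. For $W=\diag(a)^{-2}$, we have $KG=\diag(a)^{-1}P(a)\diag(a)$. The absolute row sums of this matrix are $(|P(a)|a)_i/a_i$, which proves (a).

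For (b), take the grid of Lemma \ref{lem:Grid} with $N=6n^2$, so that $\R\subseteq\frac65G\B_N$. Let $\ell(t)$ be the $i$th row of $K$ on the $i$th cell. Then $\int_0^T\gamma\ell=GK=\id$, and $|\ell(t)x|\leq\frac65(\rho_n+\eta)$ for all $x\in\R$. Since $\frac65\rho_n<1+3\log(n+1)$ for all $n\geq1$, it remains to choose $\eta$ small.
\end{proof}

The best right inverse can be computed without finding the weights.

\begin{corollary}\label{cor:LP}
Let $G\in\mathbb{T}_{n,N}$, and let $K$ minimize $\norm{KG}_\infty$ subject to $GK=\id$, which is a linear program. Then, for every $\Omega\subseteq\mathbb{R}^n$,
\[
K\Omega\subseteq\B_N\ \Longrightarrow\ \Omega\subseteq G\B_N\ \Longrightarrow\ K\Omega\subseteq\rho_n\B_N .
\]
\end{corollary}
\begin{proof}
The first implication follows from $\Omega=GK\Omega$. The second holds because the optimal value is at most $\rho_n$, by Theorem \ref{thm:Law}(a).
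\end{proof}

Taking a zonotope for $\Omega$ shows that the containment test of \cite{SadraddiniTedrake} is exact up to the factor $\rho_n$ when the outer generator matrix is in $\mathbb{T}_{n,N}$. Taking a ball of any norm shows that $1/\norm K$ estimates the inradius of $G\B_N$, that is, the matrix lower bound used in \cite{SerryLiu}, within the same factor. The weights are needed in Theorem \ref{thm:Law}: already for $n=1$ and $G=(1,N^{-1/2},\dots,N^{-1/2})$, the norm $\norm{G^\dagger G}_\infty$ has order $\sqrt N$.

\begin{corollary}[Chebyshev spaces]\label{cor:Haar}
Let $V\subset C[0,T]$ be an $n$-dimensional space whose elements change sign at most $n-1$ times. In both $L^1[0,T]$ and $C[0,T]$, the infimum of the norms of the projections onto $V$ is at most $\rho_n$.
\end{corollary}
\begin{proof}
Let the components of $\gamma$ form a basis of $V$; this corresponds to $A=0$ and $b=\gamma$. A law $\ell$ with peak $\rho$ defines a projection onto $V$,
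\begin{equation}\label{eq:Projection}
(\Pi f)(t)\defas\int_0^Tf(s)\,\ell(s)\gamma(t)\dd s .
\end{equation}
Its norm on $L^1$ is at most $\sup_s\norm{\ell(s)\gamma}_1\leq\rho$. Letting $N\to\infty$ and $\eta\to0$ in the proof of Theorem \ref{thm:Law}(b) gives peaks that tend to $\rho_n$.

For $C[0,T]$, sample $\gamma$ on a grid so fine that the maximum norm of each $f\in V$ is at most $1+\eta$ times that of its samples. The resulting matrix $G$ is in $\mathbb{T}_{n,N}$. Apply Lemmas \ref{lem:Modulus} and \ref{lem:Weights} to the projector $P(a)$ of $G\diag(a)$. Then $\diag(a)^{-1}P(a)\diag(a)$ projects onto the samples of $V$ with maximum norm at most $\rho_n+\eta$. Sampling, projecting, and extending back to $V$ gives a projection of norm at most $(1+\eta)(\rho_n+\eta)$.
\end{proof}

\section{Order reduction and memory complexity}
\label{sec:Order}
Let $G\in\mathbb{T}_{n,N}$ with $N\geq3$, and choose $J\subseteq[1;N]$ with $|J|=n$ so that $|\det G_J|$ is maximal. After the change of state coordinates $G\mapsto G_J^{-1}G$, we have $G_J=\id$ and all maximal minors have modulus at most one. We call such a matrix \emph{normalized} and index its rows by $J$. For disjoint $X,Y\subseteq[1;N]$, let $G[X,Y]$ be the block with rows in $X\cap J$ and columns in $Y$. Its columns in $Y\cap J$ are zero.

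\subsection{Low-rank structure of the generator matrix}
The next lemma says that two crossing blocks cannot both have large numerical rank. It is derived from Lemma \ref{lem:Decay} in the Appendix.

\begin{lemma}\label{lem:Crossing}
Let $0<\delta\leq1/\e$ and $L\defas\log(1/\delta)$. There is an integer $k=O(L\log(2L))$ with the following property. Let $G\in\mathbb{T}_{n,N}$ be normalized, and call a pair $(X,Y)$ \emph{light} if each of $G[X,Y]$ and $G[Y,X]$ is entrywise within $\delta$ of a matrix of rank less than $k$. If $X_1,X_2,X_3,X_4$ lie in four disjoint cyclic intervals, in this cyclic order, then $(X_1,X_3)$ or $(X_2,X_4)$ is light.
\end{lemma}

A \emph{partition tree} is a binary tree of subsets of $[1;N]$ whose root is $[1;N]$, whose inner nodes are partitioned by their two children, and whose leaves have at most three elements.

\begin{lemma}\label{lem:Hierarchy}
Let $G\in\mathbb{T}_{n,N}$ be normalized, $N\geq3$, $0<\delta\leq1/\e$, and $L=\log(1/\delta)$. There exist a partition tree of depth $d=O(\log N)$, a number $r=O(L\log(2L)\log N)$, and a matrix $\tilde G$ such that $\tilde G_J=\id$, $|\tilde G-G|\leq\delta$, and $\rank\tilde G[X,Y]\leq r$ whenever $X$ and $Y$ are siblings in the tree.
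\end{lemma}
\begin{proof}
We show how to split a node $\Omega$ with $|\Omega|\geq4$. Divide $\Omega$ into four consecutive parts, each with at least $\lfloor|\Omega|/4\rfloor$ elements. By Lemma \ref{lem:Crossing}, the parts can be named $X,I,Y,I'$ in cyclic order so that $(X,Y)$ is light.

While $|I|\geq2$, bisect $I$ so that the cyclic order is $X,I_1,I_2,Y$. By Lemma \ref{lem:Crossing}, $(X,I_2)$ or $(I_1,Y)$ is light. In the first case, add $I_2$ to $Y$ and replace $I$ by $I_1$. In the second case, add $I_1$ to $X$ and replace $I$ by $I_2$. In both cases, the cyclic order is preserved and $X\times Y$ grows by one light rectangle. Treat $I'$ in the same way. At the end, $X\times Y$ is a disjoint union of $O(\log N)$ light rectangles, and two elements of $\Omega$ remain. Add these to $X$, and make $X$ and $Y$ the children of $\Omega$.

Approximating each light rectangle separately shows that $G[X,Y]$ and $G[Y,X]$ are entrywise within $\delta$ of matrices of rank $O(k\log N)$. The two added elements raise the rank by at most two, and the columns in $J$ can be kept zero without raising it. Each child has at most $\frac67|\Omega|$ elements, so the depth is $O(\log N)$. The blocks of different ordered pairs of siblings are disjoint, and replacing all of them by their approximations gives $\tilde G$.
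\end{proof}

\subsection{Memory complexity}
A generator matrix with $N$ columns ordinarily takes $nN$ numbers to store. Lemma \ref{lem:Hierarchy} replaces the factor $n$ by a polylogarithm. As in \cite{SerryLiu}, the approximation error is absorbed by deflation, but here the deflation coefficient contains no condition number.

\begin{corollary}\label{cor:Memory}
Let $G\in\mathbb{T}_{n,N}$, $N\geq3$, and $0<\varepsilon<1$. There is $\Gamma\in\mathbb{R}^{N\times N}$ with $\norm\Gamma_\infty\leq1$ such that $(1-\varepsilon)G\B_N\subseteq G\Gamma\B_N\subseteq G\B_N$ and $G\Gamma$ is specified by $n^2+O(N\log^4(N/\varepsilon))$ numbers.
\end{corollary}
\begin{proof}
Store $G_J$, normalize $G$, and apply Lemma \ref{lem:Hierarchy} with $\delta=\varepsilon/(2N)$. In factored form, $\tilde G$ takes $O(drN)$ numbers. Let $\Delta\in\mathbb{R}^{N\times N}$ have the rows of $\tilde G-G$ in the positions $J$ and zero rows elsewhere. Then $\norm\Delta_\infty\leq\varepsilon/2$, $\tilde G=G(\id+\Delta)$, and $G=\tilde G(\id-\Delta)$. The matrix $\Gamma=(\id+\Delta)/(1+\varepsilon/2)$ has the stated properties, since $(1+\varepsilon/2)^{-2}\geq1-\varepsilon$.
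\end{proof}

\subsection{Under-approximations of order one}
We now prove the second main result.

\begin{theorem}\label{thm:OrderOne}
\leavevmode
\begin{enumerate}
\item[(a)] For every $G\in\mathbb{T}_{n,N}$ with $N\geq3$, there exists $\Gamma\in\mathbb{R}^{N\times n}$ with $\norm\Gamma_\infty\leq1$ such that
\[
G\Gamma\B_n\subseteq G\B_N\subseteq(C\log^4N\,\log\log N)\,G\Gamma\B_n .
\]
\item[(b)] For every non-oscillatory system \eqref{eq:System} with $n\geq3$, there exists a linearly certified zonotope $\mathcal Z$ with $n$ generators such that
\[
\mathcal Z\subseteq\R\subseteq(C\log^4n\,\log\log n)\,\mathcal Z .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) follows from (a) and Lemma \ref{lem:Grid} with $N=6n^2$. Part (a) is invariant under changes of state coordinates, so let $G$ be normalized. Apply Lemma \ref{lem:Hierarchy} with $\delta=1/(4N^2)$.

For a node $\Omega$, let $V_\Omega$ be the space of vectors $y^\intercal\tilde G$ that are supported in $\Omega$. Since $\tilde G_J=\id$, this means that $y$ is supported in $\Omega\cap J$ and annihilates $\tilde G[\Omega,\Omega^c]$. The set $\Omega^c$ is the union of the siblings of $\Omega$ and of its ancestors, so this block has rank at most $dr$. Therefore,
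\begin{equation}\label{eq:Dim}
|\Omega\cap J|-dr\leq\dim V_\Omega\leq|\Omega\cap J| .
\end{equation}

For $a>0$, let $P_\Omega(a)$ be the orthogonal projector onto $V_\Omega\diag(a)^{-1}$. Set $\Pi_\Omega\defas P_\Omega-P_X-P_Y$ if $\Omega$ has children $X$ and $Y$, and $\Pi_\Omega\defas P_\Omega$ if $\Omega$ is a leaf. The matrices $\Pi_\Omega$ are orthogonal projectors with mutually orthogonal ranges, and their sum projects onto the row space of $\tilde G\diag(a)^{-1}$. By \eqref{eq:Dim}, each of them has rank at most $2dr+3$. Let $\kappa_\Omega$ be the vector of square roots of the diagonal entries of $\Pi_\Omega$, and define
\[
M(a)\defas\sum_\Omega\kappa_\Omega\kappa_\Omega^\intercal .
\]
This matrix is nonnegative and depends continuously on $a$. The vector $\kappa_\Omega$ is supported in $\Omega$ and satisfies $\norm{\kappa_\Omega}_2^2=\rank\Pi_\Omega$. Nodes of equal depth are disjoint, and $\tr M(a)=n$. Hence,
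\[
\norm{M(a)}_2\leq\beta\defas\min\{(d+1)(2dr+3),\,n\}=O(\log^4N\,\log\log N).
\]
Let $\mu\defas\beta+1\leq2N$. Using Lemma \ref{lem:Weights}, fix $a>0$ with $M(a)a\leq\mu a$.

Let the rows of $Q\in\mathbb{R}^{n\times N}$ consist of orthonormal bases of the ranges of all $\Pi_\Omega$. Then $QQ^\intercal=\id$, and $|Q|^\intercal|Q|\leq M(a)$ by the Cauchy--Schwarz inequality. With $g\defas|Q|a>0$, define
\[
\Theta\defas\diag(g)^{-1}Q\diag(a),\qquad\Gamma_0\defas\diag(a)^{-1}Q^\intercal\diag(g).
\]
These matrices satisfy $\Theta\Gamma_0=\id$, $\norm\Theta_\infty=1$, and $\norm{\Gamma_0}_\infty\leq\mu$.

It remains to pass from $\tilde G$ to $G$. The matrices $\Theta$ and $\tilde G$ have the same row space, so $\Theta=\Theta_J\tilde G$, where $\norm{\Theta_J}_\infty\leq1$. Consequently,
\[
\norm{\Theta_JG-\Theta}_\infty\leq N\delta=\frac1{4N},\qquad
\norm{\Theta_JG\Gamma_0-\id}_\infty\leq\frac\mu{4N}\leq\frac12 .
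\]
Thus the square matrices $\Theta_J$ and $G\Gamma_0$ are invertible, and
\[
G=G\Gamma_0\,(\Theta_JG\Gamma_0)^{-1}\Theta_JG,\qquad
\norm{(\Theta_JG\Gamma_0)^{-1}\Theta_JG}_\infty\leq3 .
\]
For $\Gamma\defas\Gamma_0/\mu$, we conclude that $\norm\Gamma_\infty\leq1$ and $G\B_N\subseteq3\mu\,G\Gamma\B_n$.
\end{proof}

\section{Examples}
\label{sec:Examples}
Two families of time-invariant systems mark the limits of the results.

\subsection{Chain of integrators}
The following bound shows that Theorem \ref{thm:Law} is optimal up to a constant factor. Its proof is the averaging argument of Lozinski and Kharshiladze (see \cite{Cheney}).

\begin{theorem}\label{thm:Integrator}
For the system $\dot x_1=u$, $\dot x_i=x_{i-1}$, $i\in[2;n]$, the peak $\rho$ of every linear input law satisfies $\rho\geq(2/\pi^2)\log n-1/2$. The same bound holds if $\R\subseteq\rho\mathcal Z$ for a linearly certified zonotope $\mathcal Z$ with $n$ generators.
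\end{theorem}
\begin{proof}
The second claim follows from the first, as noted after Definition \ref{def:Linear}. Formula \eqref{eq:Projection} gives a projection of norm at most $\rho$ from $L^1[0,T]$ onto the polynomials of degree less than $n$. The substitution $f\mapsto f(T(1-\cos\theta)/2)\sin\theta$ is a multiple of an isometry onto the odd integrable $2\pi$-periodic functions. It maps these polynomials onto the span of $\sin\theta,\dots,\sin n\theta$. Taking odd parts first, we obtain a projection of norm at most $\rho$ from all integrable periodic functions onto this span.

Average the conjugates of this projection over all translations. The resulting operator has norm at most $\rho$, and it multiplies $\e^{\mathbf{i}j\theta}$ by $1/2$ if $1\leq|j|\leq n$ and by $0$ otherwise. It therefore equals $(S_n-S_0)/2$, where $S_n$ is the $n$th Fourier partial sum. The claim follows from $\norm{S_0}=1$ and the classical bound $\norm{S_n}\geq(4/\pi^2)\log n$.
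\end{proof}

\subsection{Bank of harmonic oscillators}
Let $n$ be even, let $A$ be block diagonal with the blocks $3^j\big(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big)$, $j\in[1;n/2]$, and let $b=(1,0,\dots,1,0)^\intercal$ and $T=2\pi$.

\begin{theorem}\label{thm:Oscillators}
For this system, every linear input law has peak at least $c\sqrt n$. If $H\B_p$ is linearly certified and $\R\subseteq\rho H\B_p$, then $\rho\geq c\sqrt{n/\log(2p)}$.
\end{theorem}
\begin{proof}
For $\norm y_2=1$, the function $f=y^\intercal\gamma$ is a lacunary trigonometric polynomial with mean square $1/2$. By \cite[Chapter~V, Section~8]{Zygmund}, there is an absolute constant $c_0>0$ such that
\begin{equation}\label{eq:Lacunary}
\norm f_1\geq c_0,\qquad\frac1{2\pi}\int_0^{2\pi}\e^{c_0f(t)^2}\dd t\leq2 .
\end{equation}
The first inequality shows that $\R$ contains the Euclidean ball of radius $c_0$. A law with peak $\rho$ therefore satisfies $\norm{\ell(t)}_2\leq\rho/c_0$. As $\norm{\gamma(t)}_2=\sqrt{n/2}$, we get $n=\tr\int\gamma\ell\leq2\pi\sqrt{n/2}\,\rho/c_0$, which is the first claim.

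Let $h_j=\int\gamma v_j$ be the generators of $H\B_p$ and let $m_j\defas\norm{v_j}_1/(2\pi)$. Then $\sum_jm_j\leq1$, and we may assume $m_j>0$. Jensen's inequality for the probability density $|v_j|/(2\pi m_j)$, together with \eqref{eq:Lacunary} and $|v_j|\leq1$, gives
\[
\exp\Big(c_0\Big(\frac{y^\intercal h_j}{2\pi m_j}\Big)^2\Big)\leq\frac2{m_j}\qquad\text{whenever }\norm y_2=1 .
\]
Hence $\norm{h_j}_2\leq Cm_j\sqrt{\log(2/m_j)}$. Since $m\log(2/m)\leq m\log(2p)+1/p$, the Cauchy--Schwarz inequality yields $\sum_j\norm{h_j}_2\leq C\sqrt{\log(2p)}$. On the other hand, $c_0\leq\rho\sum_j|y^\intercal h_j|$ for all unit vectors $y$. Averaging over the sphere gives $c_0\leq\rho\,n^{-1/2}\sum_j\norm{h_j}_2$, which completes the proof.
\end{proof}

For this system, an order reduction that preserves linear certification must keep exponentially many generators to attain a constant factor. The obstruction lies in the certificate. Indeed, by Talagrand's theorem \cite{Talagrand}, some zonotope with $O(n\log n)$ generators under-approximates $\R$ within a factor two.

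\section{Conclusion}
For non-oscillatory single-input systems, the worst-case loss of the best linear input law has order $\log n$, and linearly certified under-approximations of order one exist with a polylogarithmic loss. These bounds hold however close to degenerate the reachable set is. Without non-oscillation, both losses can be of order at least $\sqrt n$.

Three questions remain open. The optimal worst-case factor at order one lies between $c\log n$ and $C\log^4n\,\log\log n$. The law of Corollary \ref{cor:LP} is found by linear programming once the generator matrix is known, but our order-one zonotope comes from a fixed point theorem, and we give no polynomial-time algorithm for it. Finally, systems with several inputs need a further structural assumption, because every centered zonotope is a reachable set of such a system with $A=0$.

\appendix
\begin{proof}[Proof of Lemma \ref{lem:Weights}]
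For $a>0$ with $\sum_ia_i=1$, let $F(a)\defas M(a)a+(\eta/N)\one_{[1;N]}$. The sum $\mu(a)$ of the entries of $F(a)$ is at most $\sqrt N\beta+\eta$. Hence $a\mapsto F(a)/\mu(a)$ maps the non-empty compact convex set
\[
\Big\{a\ \Big|\ \sum_ia_i=1,\ a_i\geq\frac{\eta}{N(\sqrt N\beta+\eta)}\text{ for all }i\Big\}
\]
continuously into itself. By Brouwer's theorem, there is $a$ in this set with $F(a)=\mu(a)a$, and thus $M(a)a\leq\mu(a)a$. Taking the inner product with $a$ and using $\norm a_2^2\geq1/N$ gives $\mu(a)\norm a_2^2\leq\beta\norm a_2^2+\eta/N\leq(\beta+\eta)\norm a_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Grid}]
The indicator functions of the cells certify $G\B_N$. A nonzero entry of $y^\intercal G$ has the sign that $y^\intercal\gamma$ takes at some interior point of the corresponding cell. Thus $y^\intercal G$ has at most $n-1$ sign changes, and Lemma \ref{lem:GK} applies.

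By Auerbach's lemma, the space of switching functions has a basis $f_1,\dots,f_n$ with $\norm{f_i}_1=1$ in which the coefficients of every $f$ have modulus at most $\norm f_1$. With $w\defas\sum_i|f_i|$, we have $|f|\leq\norm f_1w$ and $\norm w_1=n$. Choose the grid so that $w$ has integral $n/N$ on each cell. A function $f=y^\intercal\gamma$ takes both signs on at most $n-1$ cells, and on every other cell the modulus of its integral equals the integral of its modulus. Therefore,
\[
\sum_i|(y^\intercal G)_i|\geq\Big(1-\frac{n^2}N\Big)\norm{y^\intercal\gamma}_1 .
\]
This inequality between support functions is the claimed inclusion.
\end{proof}

The proof of Lemma \ref{lem:Crossing} uses the following consequence of Lemma \ref{lem:Decay}.

\begin{lemma}\label{lem:Cheap}
For every $G\in\mathbb{T}_{n,4k}$, there is a cyclic interval $X$ with $k/2\leq|X|\leq2k$ and $\chi(X)\leq5+\log k$.
\end{lemma}
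\begin{proof}
Call a pair of distinct indices $i,j$ \emph{strong} if $|P_{ij}|\geq1/k$. The other pairs contribute at most $(2k)^2/k^2=4$ to any cut weight. By Lemma \ref{lem:Decay} and the symmetry of $\chi$ under complements, both arcs between the indices of a strong pair have cut weight at most $\Lambda\defas\frac14+\frac12\log k$, whether or not their end points are included. If a strong pair is at cyclic distance at least $k/2$, take its shorter half-open arc for $X$.

Otherwise, each strong pair spans a closed arc of length less than $k/2$, which we call a strong arc. Define the \emph{load} of a gap between two cyclically consecutive indices as the sum of $P_{ij}^2$ over the strong arcs that cover it. We claim that every gap can be moved forward by less than $k/2$ positions to a gap with load at most $\Lambda$. This is trivial if no strong arc covers the gap. If one does, choose such an arc $I$ that is maximal under inclusion, and move to the gap just after $I$. By maximality, every strong arc that covers the new gap starts in $I$ and ends outside $I$. The load is thus at most $\chi(I)\leq\Lambda$.

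Apply the claim to two opposite gaps, and let $X$ be the shorter cyclic interval between the resulting gaps. Then $3k/2\leq|X|\leq2k$. The arc of each strong pair separated by $X$ covers one of the two gaps, so $\chi(X)\leq2\Lambda+4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Crossing}]
Let $k$ be the smallest positive integer with $k>4800L(6+\log k)$. Then $k=O(L\log(2L))$. Suppose that neither pair is light. We extract a matrix with $4k$ columns and scale these columns so that Lemma \ref{lem:Cheap} fails.

If a matrix is not entrywise within $\delta$ of a matrix of rank less than $k$, then the first $k$ pivots of Gaussian elimination with complete pivoting exceed $\delta$ in modulus. Such a matrix has a $k\times k$ minor of modulus at least $\delta^k$. Exchanging $X_1$ with $X_3$, or $X_2$ with $X_4$, only reverses the cyclic order. We may therefore assume that there are sets $Y_l\subseteq X_l$ with $k$ elements each such that $Y_1,Y_2\subseteq J$, the sets $Y_3,Y_4$ are disjoint from $J$, and
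\[
|\det G[Y_1,Y_3]|\geq\delta^k,\qquad|\det G[Y_2,Y_4]|\geq\delta^k .
\]

Let $G'$ be the submatrix of $G$ with rows $Y_1\cup Y_2$ and columns $Y_1\cup\dots\cup Y_4$, and let $J'\defas J\setminus(Y_1\cup Y_2)$. Expansion along the unit columns in $J'$ shows that
\[
\det G'_S=\pm\det G_{S\cup J'}\prod_{s\in S}(-1)^{|J'\cap[1;s]|},
\]
where the first sign does not depend on $S$. Hence $G'\in\mathbb{T}_{2k,4k}$, and $\psi(S)\defas|\det G'_S|\leq1$ for all $S$. Moreover,
\begin{equation}\label{eq:Three}
\psi(Y_1\cup Y_2)=1,\qquad\psi(Y_3\cup Y_2)\geq\delta^k,\qquad\psi(Y_1\cup Y_4)\geq\delta^k .
\end{equation}

For $z\in\mathbb{R}^{4k}$, let $P(z)$ and $\chi_z$ be the projector and the cut weight of $G'\diag(\e^{z/2})\in\mathbb{T}_{2k,4k}$, where the exponential acts entrywise. Define
\[
F(z)\defas\log\det\big(G'\diag(\e^z)G'^\intercal\big)=\log\sum_S\psi(S)^2\,\e^{z^\intercal\one_S}.
\]
Differentiation gives $\partial_iF=P_{ii}$, $\partial_i^2F=P_{ii}-P_{ii}^2$, and $\partial_i\partial_jF=-P_{ij}^2$ for $i\neq j$. Thus $\one_X^\intercal\nabla^2F(z)\one_X=\chi_z(X)$ for every $X$. Let
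\[
v_1\defas\one_{Y_3}-\one_{Y_1},\qquad v_2\defas\one_{Y_4}-\one_{Y_2},\qquad
p\defas\one_{Y_1\cup Y_2}+\tfrac13(v_1+v_2),
\]
and let $s(z)=(s_1,s_2)\defas(v_1^\intercal z,v_2^\intercal z)$. Keeping only the largest of the three terms given by \eqref{eq:Three},
\[
F(z)-p^\intercal z\geq-2kL+\max\{0,s_1,s_2\}-\frac{s_1+s_2}3\geq-2kL+\frac{\norm{s(z)}_2}5 .
\]
The last step holds because the largest of three numbers exceeds their mean by at least a third of their range.

Set $\sigma\defas60kL$, and consider
\[
\Psi(z)\defas F(z)-p^\intercal z-\frac{\norm{s(z)}_2^2}{10\sigma}+\frac{\norm z_2^2}{8k}
\qquad\text{on }\{z\mid\norm{s(z)}_2\leq\sigma\}.
\]
The last term makes $\Psi$ coercive on this closed set, so $\Psi$ attains its minimum. We have $\Psi(0)\leq\log2^{4k}<3k$, whereas $\Psi\geq-2kL+\sigma/10=4kL$ on the boundary. As $L\geq1$, the minimizer $z$ is an interior point, and $\nabla^2\Psi(z)$ is positive semidefinite. Evaluating this Hessian on $\one_X$ gives, for every $X$,
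\begin{equation}\label{eq:AllCuts}
\chi_z(X)\geq\frac{\norm{s(\one_X)}_2^2}{300kL}-\frac{|X|}{4k}.
\end{equation}

As the $4k$ columns are traversed in cyclic order, the partial sums of $(v_1,v_2)$ go once around a square of side $k$ in unit steps. Therefore $\norm{s(\one_X)}_2\geq|X|/2$ for every cyclic interval $X$ with $|X|\leq2k$. For the interval provided by Lemma \ref{lem:Cheap}, inequality \eqref{eq:AllCuts} now gives
\[
5+\log k\geq\chi_z(X)\geq\frac k{4800L}-\frac12 ,
\]
which contradicts the choice of $k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{GLM06} A.~Girard, C.~Le~Guernic, and O.~Maler, ``Efficient computation of reachable sets of linear time-invariant systems with inputs,'' in \emph{Hybrid Systems: Computation and Control}, 2006.
\bibitem{SerryLiu} M.~Serry and J.~Liu, ``Under-approximate reachability analysis for a class of linear systems with inputs,'' arXiv:2112.13503.
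\bibitem{Wetzlinger} M.~Wetzlinger, N.~Kochdumper, S.~Bak, and M.~Althoff, ``Fully-automated verification of linear systems using inner- and outer-approximations of reachable sets,'' arXiv:2209.09321.
\bibitem{YangOzay} L.~Yang and N.~Ozay, ``Scalable zonotopic under-approximation of backward reachable sets for uncertain linear systems,'' arXiv:2107.01724.
\bibitem{Raghuraman} V.~Raghuraman and J.~P. Koeln, ``Set operations and order reductions for constrained zonotopes,'' \emph{Automatica}, vol.~139, 2022.
\bibitem{SadraddiniTedrake} S.~Sadraddini and R.~Tedrake, ``Linear encodings for polytope containment problems,'' arXiv:1903.05214.
\bibitem{Kousik} S.~Kousik, ``Zonotents: Densities on robust sets enable probabilistic order reduction,'' arXiv:2611.38308.
\bibitem{Kulmburg} A.~Kulmburg and M.~Althoff, ``On the co-NP-completeness of the zonotope containment problem,'' \emph{Eur. J. Control}, vol.~62, 2021.
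\bibitem{KadecSnobar} M.~I. Kadec and M.~G. Snobar, ``Some functionals over a compact Minkowski space,'' \emph{Math. Notes}, vol.~10, 1971.
\bibitem{HaddadHalder} S.~Haddad and A.~Halder, ``The curious case of integrator reach sets, Part I: Basic theory,'' arXiv:2102.11423.
\bibitem{Cheney} E.~W. Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{Hackbusch} W.~Hackbusch, ``A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I,'' \emph{Computing}, vol.~62, 1999.
\bibitem{BeckermannTownsend} B.~Beckermann and A.~Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.
\bibitem{Lenard} A.~Lenard, ``Momentum distribution in the ground state of the one-dimensional system of impenetrable bosons,'' \emph{J. Math. Phys.}, vol.~5, 1964.
\bibitem{ChalmersLewicki} B.~L. Chalmers and G.~Lewicki, ``Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant,'' \emph{J. Funct. Anal.}, vol.~257, 2009.
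\bibitem{Lewis} D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol.~63, 1978.
\bibitem{Chaplick} S.~Chaplick, M.~Kryven, G.~Liotta, A.~L\"offler, and A.~Wolff, ``Beyond outerplanarity,'' in \emph{Graph Drawing and Network Visualization}, 2017.
\bibitem{Goreinov} S.~A. Goreinov and E.~E. Tyrtyshnikov, ``The maximal-volume concept in approximation by low-rank matrices,'' \emph{Contemp. Math.}, vol.~280,  2001.
\bibitem{Alpert} B.~Alpert, G.~Beylkin, R.~Coifman, and V.~Rokhlin, ``Wavelet-like bases for the fast solution of second-kind integral equations,'' \emph{SIAM J. Sci. Comput.}, vol.~14, 1993.
\bibitem{Karp} S.~N. Karp, ``Sign variation, the Grassmannian, and total positivity,'' \emph{J. Combin. Theory Ser. A}, vol.~145, 2017.
\bibitem{Coppel} W.~A. Coppel, \emph{Disconjugacy}. Springer, 1971.
\bibitem{Schwarz} B.~Schwarz, ``Totally positive differential systems,'' \emph{Pacific J. Math.}, vol.~32, 1970.
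\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, 2nd ed., vol.~I. Cambridge University Press, 1959.
\bibitem{Talagrand} M.~Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol.~108, 1990.
\end{thebibliography}
\end{document}
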